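# Steering by switching: full controllability and exact control time for the scallop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Maggistro and Zoppello showed that a symmetric scallop, whose fluid switches between a viscous and an ideal regime, is controllable along its axis in a sufficiently large time. We keep their fluid model and their single control, and let the swimmer move freely. For two slender elliptic valves of the same material, with drag ratio between 1 and 4, we prove that position, orientation and opening angle in the plane are controllable if and only if the valves are not congruent. This holds for all three of their switching rules and for arbitrarily narrow strokes. In space, under three inequalities on the coefficients of the valves, almost every mounting of two identical valves on one hinge is controllable. For the original symmetric scallop we determine exactly the times in which a given rest-to-rest transfer is possible, with any number of switchings.

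**Keywords:** Scallop theorem · Switching · Thermostat · Controllability · Minimum time

## 1 Introduction

How few actuators a swimmer needs is a basic question in the design of self-propelled devices. By the scallop theorem [10], one hinge gives no net motion in a Stokes fluid, and the same holds in an ideal fluid at zero impulse. Bagagiolo, Maggistro and Zoppello [1] avoid this obstruction by letting the regime depend on the angular velocity of the valves: through its magnitude, through its sign, or through a delayed thermostat. Their swimmer is symmetric and confined to an axis. Their main result [1, Theorem 5] says that, under the magnitude and thermostat rules, the abscissa and the opening angle can be steered to any values in a large enough time. Under the sign rule their swimmer moves in one direction only.

Maggistro and Zoppello [7] then computed the minimum time under the thermostat for one switching and equal end angles, and studied several switchings numerically. Bagagiolo and Zoppello [2] treated hysteresis in driftless systems that are controllable without it. Other authors add resources to the scallop, such as links of variable length [4], a second scallop [12], fluctuations with control-dependent hydrodynamics [5], or a joint with two controlled angles, which gives controllability in space [8].

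In this paper we show that switching alone lets one hinge control every degree of freedom, and we make the theorem of [1] sharp. As in [1], the valves do not interact and the impulse is zero in every ideal phase.

* **In the plane** (Theorem 2). Take homogeneous elliptic valves of the same density, with axis ratio at least $\sqrt3$ and drag coefficients $\xi<\eta<4\xi$. Under each of the three rules, position, orientation and angle are controllable exactly when the valves are not congruent. Thus any asymmetry makes the thermostat unnecessary. Under the sign and thermostat rules, with unbounded speed, every positive time suffices.
* **In space** (Theorem 3). If three explicit ratios of coefficients change with the regime, the same controllability holds for almost every mounting of two identical valves with three symmetry planes.
* **On the axis** (Theorem 4). For the swimmer of [1], outside at most one critical mass, we give a formula for a number $T_*$ such that a rest-to-rest transfer is possible in time $T$ if and only if $T>T_*$. It covers all three rules, arbitrary end angles, any number of switchings, and bounded or unbounded speed.

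The paper is arranged as follows. Section 2 derives the equations of the free swimmer. Section 3 contains the controllability results. Section 4 evaluates $T_*$ in some examples.

## 2 The free scallop swimmer

Two elliptic valves, labelled $\pm$, with semiaxes $a_\pm>b_\pm>0$, are hinged at an end of their major axes. The body frame has its origin at the hinge and its first axis along the bisector. Its placement is $g\in SE(2)$. We identify the plane with $\mathbb C$, so that the valves point along $e_\pm=e^{\pm i\theta}$, with normals $e_\pm^\perp=ie_\pm$.

Let $v$ and $\omega$ be the linear and angular velocity of the frame, in body coordinates. The control is $u=\dot\theta$, and the valves turn with angular velocities $\omega_\pm=\omega\pm u$. In both regimes, $(v,\omega)$ minimizes, for given $u$, a form

$$Q=\sum_\pm\Big[\alpha_\pm(v\cdot e_\pm)^2+\beta_\pm(v\cdot e_\pm^\perp+a_\pm\omega_\pm)^2+\gamma_\pm\omega_\pm^2\Big].\tag{1}$$

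### 2.1 Viscous fluid

In regime $w=1$ we use Resistive Force Theory, with tangential and normal drag coefficients $\xi$ and $\eta$. The dissipated power is (1) with

$$\alpha_\pm=2a_\pm\xi,\qquad \beta_\pm=2a_\pm\eta,\qquad \gamma_\pm=\tfrac23a_\pm^3\eta .$$

Stationarity in $(v,\omega)$ is the balance of force and torque.

### 2.2 Ideal fluid

In regime $w=2$, the form $Q$ is twice the kinetic energy of body and fluid. Let $\rho$ be the density of the fluid, $\sigma$ that of the valves, and $m_\pm=\sigma\pi a_\pm b_\pm$. The added masses of an ellipse [9] give

$$\alpha_\pm=m_\pm+\rho\pi b_\pm^2,\qquad \beta_\pm=m_\pm+\rho\pi a_\pm^2,\qquad \gamma_\pm=\frac{m_\pm(a_\pm^2+b_\pm^2)}4+\frac{\rho\pi(a_\pm^2-b_\pm^2)^2}8 .$$

Stationarity now says that the linear and angular impulse vanish.

### 2.3 Equations of motion

In either regime put $c=\cos2\theta$, $s=\sin2\theta$ and

$$A=\alpha_++\alpha_-,\qquad B=\beta_++\beta_-,\qquad \delta_\pm=\beta_\pm-\alpha_\pm,\qquad \ell_\pm=\beta_\pm a_\pm,$$

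$$E=A\ell_+\ell_-,\qquad \lambda_\pm=\alpha_\pm\beta_\pm a_\pm^2-\gamma_\pm\delta_\pm,$$

$$P_\pm=A(B\gamma_\pm+\beta_+\beta_-a_\pm^2)-\delta_\mp\lambda_\pm s^2,\qquad N=P_++P_--2Ec,$$

$$q_\pm=\ell_\mp\big[(\alpha_\mp+\beta_\pm)\gamma_\pm+\alpha_\mp\beta_\pm a_\pm^2\big]-\ell_\pm\lambda_\mp c .$$

**Lemma 1.** *For real $\theta$ we have $N>0$, and the minimizer of (1) is $(v,\omega)=(W(\theta),\Omega(\theta))\,u$, where*

$$\Omega=\frac{P_--P_+}{N},\qquad W=\frac{2i\,(q_+e^{-i\theta}-q_-e^{i\theta})}{N}.\tag{2}$$

*Proof.* Stationarity in $v$ reads $Kv=-\sum\ell_\pm\omega_\pm e_\pm^\perp$, where $K=A\,\mathrm{Id}+\sum\delta_\pm e_\pm^\perp\otimes e_\pm^\perp$. We have

$$\Delta:=\det K=AB+\delta_+\delta_-s^2,\qquad \Delta K^{-1}e_\pm^\perp=Ae_\pm^\perp\mp\delta_\mp s\,e_\mp .$$

Substitution gives

$$\Delta\min_vQ=P_+\omega_+^2+P_-\omega_-^2-2Ec\,\omega_+\omega_- .$$

This form is positive definite, so $N>0$. Minimizing in $\omega$ gives $\Omega$, and hence $\omega_\pm=\pm2u(P_\mp-Ec)/N$. Therefore

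$$v\cdot e_+=\frac{2us}{\Delta N}\Big[\ell_+\delta_-c\,(P_--Ec)+\ell_-(A+\delta_+)(P_+-Ec)\Big].$$

The bracket equals $\Delta q_+$. This follows from the two identities

$$\delta_-P_--(A+\delta_+)A\ell_-^2=-\lambda_-\Delta,$$

$$(A+\delta_+)P_+-\delta_-A\ell_+^2c^2=\big[(\alpha_-+\beta_+)\gamma_++\alpha_-\beta_+a_+^2\big]\Delta,$$

which are checked by comparing the coefficients of $1$ and $s^2$. So $v\cdot e_+=2usq_+/N$, and symmetrically $v\cdot e_-=2usq_-/N$. Since $e_\mp^\perp\cdot e_\pm=\pm s$, this proves (2) for $s\ne0$. The remaining angles follow by continuity. ∎

Write $Y_w=(W_w,\Omega_w)\in\mathfrak{se}(2)$ for the velocity in regime $w$. The control system is

$$\dot g=g\,Y_{w(t)}(\theta)\,u,\qquad \dot\theta=u.\tag{3}$$

Let $F_w$ solve $F_w'=F_wY_w$ with $F_w(0)=\mathrm{Id}$. While the regime is $w$, the product $gF_w(\theta)^{-1}$ is constant. So any motion from $\theta$ to $\theta'$ in regime $w$ multiplies $g$ on the right by

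$$F_w(\theta)^{-1}F_w(\theta').\tag{4}$$

For $\theta'=\theta$ this is the scallop theorem.

For congruent valves, symmetry gives $\Omega_w=0$, and (3) reduces to the system of [1]:

$$\dot x=V_w(\theta)u,\qquad V_w=\frac{a\sin\theta}{\kappa_w\cos^2\theta+\sin^2\theta},\qquad \kappa_1=\frac\xi\eta,\quad \kappa_2=\frac{m+\rho\pi b^2}{m+\rho\pi a^2}.\tag{5}$$

## 3 Controllability

In Sections 3.1 and 3.2 we consider (3) for arbitrary analytic maps $Y_1,Y_2:\mathbb R\to\mathfrak{se}(n)$, with $n\in\{2,3\}$. The angle is confined to a bounded open interval $J$.

### 3.1 Switching rules

Fix thresholds $M,\varepsilon>0$. The three rules of [1] are the following.

* *Magnitude:* $w=2$ if $|u|>M$, and $w=1$ otherwise.
* *Sign:* $w=2$ if $u>0$, and $w=1$ otherwise.
* *Thermostat:* $w=2$ when $u\ge\varepsilon$, $w=1$ when $u\le-\varepsilon$, and $w$ keeps its value while $|u|<\varepsilon$. The initial value is arbitrary. As in [7], the switching occurs when the threshold is reached.

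Fix also a speed bound $U\in(0,\infty]$, with $U>M$ for the magnitude rule and $U\ge\varepsilon$ for the thermostat. A control on $[0,T]$ is *admissible* if it is continuous, $|u|\le U$, $u(0)=u(T)=0$, and $\theta(t)\in J$ throughout. Such a control extends to a continuous periodic one.

In regime $w$ the opening speed is at most $1/\tau_w^+$ and the closing speed is at most $1/\tau_w^-$, where:

| rule | $\tau_1^+$ | $\tau_1^-$ | $\tau_2^+$ | $\tau_2^-$ |
|---|---|---|---|---|
| magnitude | $1/M$ | $1/M$ | $1/U$ | $1/U$ |
| sign | $\infty$ | $1/U$ | $1/U$ | $\infty$ |
| thermostat | $1/\varepsilon$ | $1/U$ | $1/U$ | $1/\varepsilon$ |

A *leg* is a passage from $\theta\in J$ to a different angle $\theta'\in J$ in a given regime $w$. Its *effect* is (4). Its *duration* is $\tau_w^\pm|\theta'-\theta|$, where $\pm$ is the sign of $\theta'-\theta$. An *itinerary* is a finite chain of consecutive legs; their effects multiply and their durations add.

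**Lemma 2.** *Let an itinerary have $j$ legs and duration less than $T$. Then some admissible control on $[0,T]$ has the same end angles, exactly the same effect on $g$, and at most $2j$ switchings.*

*Proof.* It suffices to realize each leg from rest to rest in a time arbitrarily close to its duration, since spare time can be spent at rest.

A monotone motion with $|u|<1/\tau_w^\pm$, and with $u\neq0$ except at its ends, covers the leg in any time greater than its duration. This settles the sign rule, and the viscous legs of the magnitude rule.

Consider an ideal leg of the magnitude rule, say an opening one. With $|u|\le M$, back off slightly and return to $\theta$ with $u=M$. Travel to $\theta'$ with $M<u\le U$, arriving with $u=M$. Then, with $|u|\le M$, overshoot slightly and come to rest at $\theta'$. The first and last parts can be arbitrarily short and small, and they have no effect by (4). The middle part can take a time arbitrarily close to $(\theta'-\theta)/U$.

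Under the thermostat, the monotone motion preserves the state $w$, so we only have to set that state beforehand. Choose $\varphi\in C_c^\infty(0,1)$ with $-\varepsilon\le\varphi'<\varepsilon$, such that $\varphi'=-\varepsilon$ at a single point and $\varphi=0$ there. For small $r>0$, the motion $\theta+r\varphi(t/r)$ takes time $r$ and sets $w=1$. It switches at most once, at the angle $\theta$, so it has no effect on $g$. Using $-\varphi$ sets $w=2$. ∎

We call a leg *natural* if it opens in regime 2 or closes in regime 1. Natural legs have finite duration under every rule.

### 3.2 A criterion for global controllability

The first tool is a semigroup version of the transitivity argument of Bonnard, Jurdjevic, Kupka and Sallet [3]. We include its proof.

**Lemma 3.** *A subsemigroup $S$ of $SE(n)$ with nonempty interior is $SE(n)$.*

*Proof.* The interior $S^\circ$ is stable under multiplication by $S$ on either side. Rotations of finite order are dense in $SO(n)$, so a power of some element of $S^\circ$ is a translation. Hence the set $\Sigma$ of vectors $y$ whose translation $t_y$ lies in $S^\circ$ is nonempty, open and closed under addition. For some $y_0$ and $r>0$, it contains the ball of centre $jy_0$ and radius $jr$ for every integer $j\ge1$.

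The rotation parts of $S^\circ$ form an open semigroup containing the identity, so they fill the connected group $SO(n)$. Let $R$ range over the diagonal matrices of $SO(n)$; their sum is zero. Choose $h_R\in S$ with rotation part $R$. Then $h_Rt_yh_R$ is the translation by $Ry+z_R$, with $z_R$ independent of $y$. Hence $\sum_R(Ry_R+z_R)\in\Sigma$ whenever all $y_R\in\Sigma$.

For large $j$, take $y_R=jy_0$ if $R\ne\mathrm{Id}$, and $y_{\mathrm{Id}}=jy_0-\sum z_R$. This gives $0\in\Sigma$. So $S$ contains a neighbourhood of the identity, and $S=SE(n)$ by connectedness. ∎

In the gauge description of swimming [11], the two regimes are two connections, and their difference is

$$Z(\theta)=\mathrm{Ad}_{F_1(\theta)}\big(Y_2(\theta)-Y_1(\theta)\big).$$

Let $\mathfrak h$ be the Lie algebra generated by the values of $Z$. By analyticity, the values on any open interval generate the same algebra.

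**Theorem 1.** *Fix a rule, a speed bound and an interval $J$. Every state of $SE(n)\times J$ can be steered to every other by an admissible control if and only if $\mathfrak h=\mathfrak{se}(n)$. In that case there is a constant $C$ with the following properties, where $L$ is the distance between the initial and final positions of the hinge.*

1. *The transfer is possible in every time $T>C(1+L)$, with at most $C(1+L)$ switchings.*
2. *Under the sign and thermostat rules with $U=\infty$, it is possible in every time $T>0$, with the same bound on the switchings.*
3. *Under the magnitude rule, every transfer satisfies $L\le C(1+T)$, even if $U=\infty$.*

*Proof.* **Necessity.** The curve $y=gF_1(\theta)^{-1}$ satisfies $\dot y=yZ(\theta)u\,\mathbf 1_{\{w=2\}}$. It therefore stays in one coset of the connected subgroup with Lie algebra $\mathfrak h$. Controllability forces $\mathfrak h=\mathfrak{se}(n)$.

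**Sufficiency.** Fix $\theta_b\in J$ and renormalize so that $F_w(\theta_b)=\mathrm{Id}$; this conjugates $\mathfrak h$. For $\theta\in J$ with $\theta>\theta_b$, the natural stroke $\theta_b\to\theta\to\theta_b$ has effect

$$H(\theta)=F_2(\theta)F_1(\theta)^{-1},\qquad\text{and}\qquad H^{-1}H'=Z .$$

Let $S$ be the semigroup generated by these effects. We show that it has interior by a maximal rank argument, as in Krener [6]. Put

$$\mathfrak e=\operatorname{span}\{\mathrm{Ad}_{h^{-1}}Z(\theta):\ h\in S\cup\{\mathrm{Id}\},\ \theta\in J,\ \theta>\theta_b\}.$$

This space is invariant under $\mathrm{Ad}_{H(\theta)^{-1}}$, hence under $\mathrm{Ad}_{H(\theta)}$, and hence, by differentiation, under $\mathrm{ad}_{Z(\theta)}$. It contains the vectors $Z(\theta)$, so $\mathfrak e=\mathfrak{se}(n)$.

Among all the maps $(\theta_1,\dots,\theta_j)\mapsto H(\theta_j)\cdots H(\theta_1)$, $j\geq1$, choose one, and a point, where the rank is largest. Let $h_0$ be the value there, and let $\mathfrak v$ be the image of the differential, left translated to the identity. For a longer product $H(\theta)hh_0$, the corresponding image contains both $\mathfrak v$ and $\mathrm{Ad}_{h_0^{-1}}\mathrm{Ad}_{h^{-1}}Z(\theta)$. Maximality gives $\mathrm{Ad}_{h_0^{-1}}\mathfrak e\subset\mathfrak v$, so the rank is full. Thus the products of $j$ strokes contain a nonempty open set $O$, and $S=SE(n)$ by Lemma 3.

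Finitely many of the open sets $hO$, $h\in S$, cover the compact set of rigid motions whose translation part has length at most 1. These motions therefore need a bounded number of strokes. It follows that a motion with translation part of length $L'$ needs at most $C(1+L')$ strokes.

To join two states, go from the initial angle to $\theta_b$ by a natural leg, perform the required strokes, and go to the final angle by a natural leg. The first and last legs have bounded effects, so there are at most $C(1+L)$ legs in all. Each has bounded duration, and zero duration in case 2. Lemma 2 gives statements 1 and 2.

For statement 3, the curve $y=gF_2(\theta)^{-1}$ satisfies

$$y^{-1}\dot y=\mathrm{Ad}_{F_2}(Y_1-Y_2)\,u\,\mathbf 1_{\{|u|\le M\}}.$$

The right side is bounded, and so is $F_2$ on $J$. ∎

### 3.3 Global controllability in the plane

**Theorem 2.** *Consider the swimmer of Section 2, with $\xi<\eta<4\xi$ and $b_\pm\le a_\pm/\sqrt3$. Fix any of the three rules, a speed bound as in Section 3.1, and any open interval $J\subset(0,\frac\pi2)$. Then system (3) is controllable on $SE(2)\times J$ if and only if*

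$$(a_+,b_+)\ne(a_-,b_-).$$

*In that case statements 1–3 of Theorem 1 hold.*

The hypothesis on the drag includes the usual range $\xi<\eta\le2\xi$ of slender bodies. The proof must exclude two obstructions. The regimes might turn the swimmer at the same rate, or all strokes might be rotations about one point.

**Lemma 4.** *If $\Omega_1\equiv\Omega_2$, the valves are congruent.*

*Proof.* In each regime put $\beta_0=\beta_+\beta_-/B$ and $R_\pm=\gamma_\pm/\beta_0+a_\pm^2$. By (2),

$$\Omega(0)=\frac{R_--R_+}{R_++R_--2a_+a_-},\qquad \Omega(\tfrac\pi2)=\frac{R_--R_+}{R_++R_-+2a_+a_-}.$$

Suppose that $a_+\ne a_-$. Then $R_+\ne R_-$ in the viscous regime, so both values are nonzero. The difference and the sum of their reciprocals determine $R_+$ and $R_-$. Hence $\gamma_\pm/\beta_0$ is the same in the two regimes, and so is

$$\sum_\pm\frac{\beta_0a_\pm^2}{\gamma_\pm}=\sum_\pm\frac{\beta_\mp}{B}\cdot\frac{\beta_\pm a_\pm^2}{\gamma_\pm}.$$

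The right side is a weighted mean of the two ratios $\beta_\pm a_\pm^2/\gamma_\pm$. In the viscous regime both ratios equal 3. In the ideal regime both exceed 3, because $b_\pm^2\le a_\pm^2/3$ gives

$$\gamma_\pm\le\tfrac13m_\pm a_\pm^2+\tfrac18\rho\pi a_\pm^4<\tfrac13\beta_\pm a_\pm^2 .$$

This contradiction shows that $a_+=a_-=a$.

Now $\Omega_1\equiv0$, so $P_+\equiv P_-$ in the ideal regime. This means that $\gamma_+=\gamma_-$ and $\lambda_+/\delta_+=\lambda_-/\delta_-$. Consequently

$$\frac{\alpha\beta}{\delta}=\frac{\pi(\sigma ab+\rho b^2)(\sigma ab+\rho a^2)}{\rho(a^2-b^2)}$$

takes the same value for the two valves. It is strictly increasing in $b$, so $b_+=b_-$. ∎

**Lemma 5.** *The equation*

$$p'+i\Omega_1p+W_1=0\tag{6}$$

*has no solution that is a rational function of $e^{i\theta}$.*

*Proof.* Suppose that $p$ is such a solution. Then (6) holds for complex $\theta$ as well. Since $\Omega_1(\theta+\pi)=\Omega_1(\theta)$ and $W_1(\theta+\pi)=-W_1(\theta)$, we may replace $p$ by $\frac12(p(\theta)-p(\theta+\pi))$. So we assume that $p$ is odd in $e^{i\theta}$.

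We restrict to the line $\theta=\frac\pi2+it$, $t\in\mathbb R$, on which $c=-\cosh2t$ and $s^2=-\sinh^22t$. In the viscous regime,

$$\delta_\pm=2a_\pm(\eta-\xi)>0,\qquad \lambda_\pm=\tfrac43a_\pm^4\eta\,(4\xi-\eta)>0 .$$

Hence $P_\pm$, $N$ and $q_\pm$ are positive on the line. By (2), $\Omega_1$ is real there, and

$$W_1=\frac{2(q_+e^{t}+q_-e^{-t})}{N}>0 .$$

As $|t|\to\infty$ we have $W_1=O(e^{-|t|})$ and $\Omega_1=\Omega_\infty+O(e^{-2|t|})$, where

$$\Omega_\infty=\frac{\delta_+\lambda_--\delta_-\lambda_+}{\delta_+\lambda_-+\delta_-\lambda_+}\in(-1,1).$$

The coefficients of (6) are holomorphic near the line, so $p$ has no pole on it. Put $y(t)=p(\frac\pi2+it)$ and $\psi(t)=\exp(-\int_0^t\Omega_1(\frac\pi2+ir)\,dr)$. Then

$$(\psi y)'=-i\psi W_1 .$$

At each end, $\psi$ is asymptotic to a positive multiple of $e^{-\Omega_\infty t}$. Thus $\psi W_1$ is positive and integrable. It follows that $\psi y$ has finite limits at $\pm\infty$, and that these limits differ.

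On the other hand, $y$ is a nonzero odd rational function of $e^{-t}$. So at each end $\psi y$ is asymptotic to a nonzero multiple of $e^{(k-\Omega_\infty)t}$ for some odd integer $k$. Since $k\ne\Omega_\infty$, a finite limit must be zero. Both limits vanish, which is a contradiction. ∎

*Proof of Theorem 2.* Congruent valves never turn, so they are not controllable on $SE(2)\times J$.

Let the valves be non-congruent. By Lemma 4, $\mathfrak h$ contains an element with nonzero rotation part. If $\dim\mathfrak h\ge2$, then $\mathfrak h$ also contains a nonzero translation. The bracket of the two is a perpendicular translation, so $\mathfrak h=\mathfrak{se}(2)$.

Otherwise $\mathfrak h$ consists of the infinitesimal rotations about one point $p_0$. Put $p(\theta)=F_1(\theta)^{-1}p_0$. Differentiation shows that $p$ solves (6). The vector field $Z(\theta)$ vanishes at $p_0$, that is,

$$i(\Omega_2-\Omega_1)\,p+W_2-W_1=0 .$$

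Since $\Omega_2\not\equiv\Omega_1$, formula (2) makes $p$ a rational function of $e^{i\theta}$. This contradicts Lemma 5. Hence $\mathfrak h=\mathfrak{se}(2)$, and Theorem 1 applies. ∎

**Remark 1.** Under the sign rule, the symmetric scallop moves in one direction only [1, Theorem 3]. By Theorem 2 this obstruction disappears under any difference in the size of the valves. The swimmer can then reach a point behind it and recover its original orientation and angle exactly.

### 3.4 Global controllability in space

Take two copies of a valve with three orthogonal symmetry planes, for instance an ellipsoid. In each regime its translational and rotational tensors, of resistance or of inertia, are diagonal in its principal axes. Call their positive entries $A_1,A_2,A_3$ and $B_1,B_2,B_3$.

The hinge is the $e_z$-axis of the body frame. A *mounting* is a point of $SE(3)^2$ that gives the placements of the two valves at $\theta=0$. At angle $\theta$ the valves are rotated by $\pm\theta$ about the hinge. Let $r_\pm$ be their centres and $\mathsf A_\pm,\mathsf B_\pm$ their tensors in the body frame. We neglect the supports and all interaction between the valves. Writing $\mathsf A[y]=y\cdot\mathsf Ay$, the analogue of (1) is

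$$Q=\sum_\pm\Big(\mathsf A_\pm\big[v+(\omega\pm ue_z)\times r_\pm\big]+\mathsf B_\pm\big[\omega\pm ue_z\big]\Big).$$

Its minimizer defines $Y_w(\theta)\in\mathfrak{se}(3)$, which is analytic in $\theta$ and in the mounting.

**Theorem 3.** *Suppose that each of the three ratios*

$$\frac{A_1}{A_2},\qquad \frac{A_1}{B_2},\qquad \frac{A_2-A_1}{B_3}\tag{7}$$

*takes different values in the two regimes. Then there is an open dense set of mountings, of full measure, for which system (3) is controllable on $SE(3)\times J$. This holds for every rule, speed bound and interval $J$ as in Section 3.1, together with statements 1–3 of Theorem 1.*

*Proof.* The algebra $\mathfrak h$ contains

$$Z(0)=(Y_2-Y_1)(0)=:(\hat v,\hat\omega),\qquad Z'(0)=(Y_2-Y_1)'(0)+[Y_1(0),Y_2(0)]=:(\tilde v,\tilde\omega).$$

We claim that $\mathfrak h=\mathfrak{se}(3)$ whenever

$$\hat\omega\times\tilde\omega\ne0\qquad\text{and}\qquad\hat v\cdot\hat\omega\ne0 .\tag{8}$$

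By the first condition, $\mathfrak h$ projects onto $\mathfrak{so}(3)$. Its translations then form an $\mathfrak{so}(3)$-invariant subspace, which is $0$ or $\mathbb R^3$. If this subspace is $0$, then $\mathfrak h$ is the graph of a cocycle $\mathfrak{so}(3)\to\mathbb R^3$. By Whitehead's lemma every such cocycle has the form $\omega\mapsto p\times\omega$, which contradicts the second condition. This proves the claim.

Both expressions in (8) are analytic on the connected manifold $SE(3)^2$. It therefore suffices to show that neither vanishes identically. We take $u=1$.

**First condition.** At $\theta=0$, let the principal axes of both valves be $e_x,e_y,e_z$, and let the centres be $r\pm te_z$ with $r=(1,-1,0)$. Put $k=e_z\times r=(1,1,0)$. For $t=\theta=0$ the minimizer is $v=\omega=0$.

Let $f_\pm=\mathsf A_\pm(v+(\omega\pm e_z)\times r_\pm)$. Since $\mathsf B_\pm e_z=B_3e_z$, stationarity gives

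$$f_++f_-=0,\qquad (\mathsf B_++\mathsf B_-)\,\omega=-(r_+-r_-)\times f_+ .$$

Here $r_+-r_-=2(te_z+\theta k)+O(\theta^2)$ and $f_+=(A_1,A_2,0)+O(|t|+|\theta|)$. Hence

$$\omega=\Big(t\frac{A_2}{B_1},\ -t\frac{A_1}{B_2},\ -\theta\,\frac{A_2-A_1}{B_3}\Big)+O(t^2+\theta^2).$$

By (7), $\hat\omega=t(y_1,y_2,0)+O(t^2)$ and $\tilde\omega=(0,0,y_3)+O(t)$, with $y_2y_3\ne0$. So $\hat\omega\times\tilde\omega\ne0$ for small $t\ne0$.

**Second condition.** Let valve $-$ be the image of valve $+$ under the half-turn about the $e_x$-axis. By uniqueness of the minimizer, $v=v_xe_x$ and $\omega=\omega_xe_x$, and the two valves contribute equally to $Q$. So $\hat v\cdot\hat\omega=\hat v_x\hat\omega_x$ is a product of two analytic functions of the placement of valve $+$. It suffices to show that neither factor vanishes identically.

With centre $(1,0,0)$ and principal axes 1, 2 along $e_x\pm e_y$, the number $v_x$ minimizes $A_1(v_x+1)^2+A_2(v_x-1)^2$. Thus $v_x=(A_2-A_1)/(A_1+A_2)$, and $\hat v_x\ne0$ by (7).

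With centre $(R,R,0)$ and principal axes 1, 2 along $e_y\pm e_z$, the number $\omega_x$ minimizes

$$\tfrac12R^2\big(A_1(1+\omega_x)^2+A_2(1-\omega_x)^2\big)+B_3\omega_x^2 .$$

Thus $\omega_x\to(A_2-A_1)/(A_1+A_2)$ as $R\to\infty$, and $\hat\omega_x\ne0$ for large $R$. ∎

### 3.5 The exact control time of the symmetric scallop

We return to system (5), with $J=(0,\frac\pi2)$, $\xi<\eta$ and $b<a$. Subtraction gives

$$V_2-V_1=\frac{a(\kappa_1-\kappa_2)\sin\theta\cos^2\theta}{(\kappa_1\cos^2\theta+\sin^2\theta)(\kappa_2\cos^2\theta+\sin^2\theta)} .$$

**Remark 2.** If $\kappa_1=\kappa_2$, that is, if $m(\eta-\xi)=\rho\pi(\xi a^2-\eta b^2)$, then no rule produces net motion. This critical mass must be excluded from [1, Theorem 5]. It does not show in formula (20) of the arXiv version of [1], where the mass term has the opposite sign.

Assume from now on that $\kappa_1\ne\kappa_2$, and put $D=|V_2-V_1|$. In the variable $y=\sin^2\theta$,

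$$y\frac{d}{dy}\log D=\frac12-\frac y{1-y}-\sum_{w=1,2}\frac{(1-\kappa_w)y}{\kappa_w+(1-\kappa_w)y},$$

which decreases strictly from $\frac12$ to $-\infty$. So $D$ increases strictly up to a maximum $D_*=D(\theta_*)$, and then decreases strictly.

For a transfer from $(x_0,\theta_0)$ to $(x_f,\theta_f)$, put

$$d=\operatorname{sign}(\kappa_1-\kappa_2)\Big(x_f-x_0-\int_{\theta_0}^{\theta_f}V_1\,d\theta\Big).$$

A motion from $\theta_0$ to $\theta_f$ performs the transfer exactly when its *gain* $\int_{\{w=2\}}D(\theta)u\,dt$ equals $d$. The gain of an itinerary is defined in the same way, by integrating $D\,d\theta$ over its ideal legs.

Let $\Theta$ be the closed segment joining $\theta_*$ to the nearest point of the segment with ends $\theta_0$ and $\theta_f$. For $\vartheta\in\Theta$ and $\mu\in\mathbb R$ define

$$k_\mu^\pm=\min\{\tau_1^\pm,\ \tau_2^\pm\mp\mu D\},\qquad \Phi(\vartheta,\mu)=\mu d+\int_{\theta_0\to\vartheta\to\theta_f}k_\mu\,|d\theta| .$$

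The route of integration is monotone from $\theta_0$ to $\vartheta$ and from $\vartheta$ to $\theta_f$. We use $k_\mu^+$ where it opens and $k_\mu^-$ where it closes. Finally, put

$$t_+=\tau_2^++\tau_1^-,\qquad t_-=\tau_1^++\tau_2^-,\qquad \Lambda(\vartheta)=\{\mu\in\mathbb R:\ -t_-\le\mu D(\vartheta)\le t_+\}.$$

**Theorem 4.** *Let $\xi<\eta$, $b<a$ and $\kappa_1\neq\kappa_2$, and fix a rule and a speed bound as in Section 3.1. An admissible control steers system (5) from $(x_0,\theta_0)$ to $(x_f,\theta_f)$ in time $T>0$ if and only if*

$$T>T_*:=\inf_{\vartheta\in\Theta}\ \sup_{\mu\in\Lambda(\vartheta)}\Phi(\vartheta,\mu).\tag{9}$$

*Proof.* The supremum in (9) is attained whenever it is finite. Indeed, $\Lambda(\vartheta)$ is compact except under the sign rule, and under that rule $\Phi$ is affine in $\mu$.

**Necessity.** Given a control, let $\vartheta$ be the visited angle nearest to $\theta_*$. Then $\vartheta\in\Theta$, and $D\le D(\vartheta)$ along the motion. Let $\mu\in\Lambda(\vartheta)$. Where $u\ne0$ has sign $\pm$, we have $\tau_w^\pm|u|\le1$, and hence

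$$1-\mu D(\theta)u\,\mathbf 1_{\{w=2\}}\ \ge\ k_\mu^\pm(\theta)|u|=\tfrac12(k_\mu^+-k_\mu^-)\,u+\tfrac12(k_\mu^++k_\mu^-)\,|u| .$$

The inequality also holds where $u=0$. It is strict near $t=0$, because $u(0)=0$.

The integral of the first term on the right depends only on the end angles. In the second term,

$$k_\mu^++k_\mu^-=\min\{\tau_1^++\tau_1^-,\ \tau_2^++\tau_2^-,\ t_+-\mu D,\ t_-+\mu D\}\ge0$$

at every visited angle. Its integral is therefore at least its value on the route $\theta_0\to\vartheta\to\theta_f$. Integration gives $T>\Phi(\vartheta,\mu)$. The supremum over $\mu$ is thus finite and attained, so $T>T_*$.

**Sufficiency.** Choose $\vartheta$ for which the supremum is less than $T$, and let $\mu$ attain it. Consider the itineraries that follow the route $\theta_0\to\vartheta\to\theta_f$ and always use a regime attaining the minimum in $k_\mu^\pm$. Such an itinerary with gain $d'$ has duration

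$$\Phi(\vartheta,\mu)-\mu(d-d').\tag{10}$$

The two entries of the minimum agree at only finitely many angles, except for the thermostat with $U=\varepsilon$ and $\mu=0$, where they agree everywhere. So these itineraries exist, and their gains fill an interval $[d_-,d_+]$. This interval is a single point outside the exceptional case; in that case it is filled by moving the switching angles continuously. Differentiating under the integral, the right and left derivatives of $\Phi(\vartheta,\cdot)$ at $\mu$ are $d-d_+$ and $d-d_-$.

*First case: $d_-\le d\le d_+$.* One of these itineraries has gain $d$ and duration $\Phi(\vartheta,\mu)$.

*Second case: $d>d_+$.* The right derivative is positive, so $\mu$ is the right endpoint $t_+/D(\vartheta)$ of $\Lambda(\vartheta)$. For large $j$ choose $\vartheta_j>\vartheta$ with $j\int_\vartheta^{\vartheta_j}D=d-d_+$. Into an itinerary of gain $d_+$ insert $j$ natural strokes $\vartheta\to\vartheta_j\to\vartheta$. The gain becomes exactly $d$. The added duration is $jt_+(\vartheta_j-\vartheta)$, which tends to $\mu(d-d_+)$. By (10), the total duration tends to $\Phi(\vartheta,\mu)$.

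*Third case: $d<d_-$.* The left derivative is negative, so $t_-<\infty$ and $\mu=-t_-/D(\vartheta)$. Start from an itinerary of gain $d_-$ and insert $j$ strokes that open in regime 1 and close in regime 2, with $j\int_\vartheta^{\vartheta_j}D=d_--d$. The gain becomes $d$, and the added duration tends to $\mu(d-d_-)$. Again the total tends to $\Phi(\vartheta,\mu)$.

In every case some itinerary has gain $d$ and duration less than $T$. Lemma 2 concludes the proof. ∎

**Remark 3.** In the necessity part, the condition $u(0)=0$ served only to make the inequality strict. The bound $T\ge T_*$ holds for continuous controls with arbitrary end values.

## 4 Examples

We evaluate (9) in four situations.

**Magnitude rule, $U=\infty$.** Along the route $|\mu|D\le1/M$, so $k_\mu^\pm=\mp\mu D$ and $\Phi=\mu\,(d-\int_{\theta_0}^{\theta_f}D)$. Hence

$$T_*=\frac1{MD_*}\Big|x_f-x_0-\int_{\theta_0}^{\theta_f}V_2\,d\theta\Big| .$$

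So the requirement of a large time in [1, Theorem 5] cannot be dropped, although the speed is unbounded.

**Thermostat, $\theta_0=\theta_f=\theta_*$.** The route is a single point and $\Phi=\mu d$. Hence

$$T_*=\frac{2d}{UD_*}\quad\text{if }d\ge0,\qquad T_*=\frac{2|d|}{\varepsilon D_*}\quad\text{if }d<0 .$$

For other end angles, these formulas hold up to an error that is bounded in $d$. In one direction the best long-run speed is thus $\varepsilon D_*/2$, whatever the value of $U$. For $U=\infty$, the non-congruent swimmers of Theorem 2 have no such limit.

**Thermostat, $U=\varepsilon$, $\theta_0=\theta_f$.** This is the rest-to-rest case of the problem in [7], now with any number of switchings. We have

$$\Phi=\mu d+\frac2\varepsilon|\vartheta-\theta_0|-|\mu|\,\Big|\int_{\theta_0}^\vartheta D\Big|,$$

and therefore

$$T_*=\frac2\varepsilon\min_{\vartheta\in\Theta}\left\{|\vartheta-\theta_0|+\frac{\max\{0,\ |d|-|\int_{\theta_0}^\vartheta D|\}}{D(\vartheta)}\right\}.$$

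The one-switching time of [7] is $2|\theta_1-\theta_0|/\varepsilon$, where $|\int_{\theta_0}^{\theta_1}D|=|d|$. For $\theta_0=\theta_*$ and $d\ne0$ it is strictly larger than $T_*$.

**Sign rule.** Here $\Lambda(\vartheta)$ is unbounded below. The slope of $\Phi$ in $\mu$ is $d$ minus the integral of $D$ over the opening part of the route. So the transfer is possible in some time exactly when

$$d\ge\max\Big\{0,\int_{\theta_0}^{\theta_f}D\,d\theta\Big\}.$$

## 5 Conclusions

In the switching model of [1], one hinge can steer a swimmer as well as propel it. For the planar valves of Theorem 2, congruence is the only obstruction to controllability. In space, a generic mounting is controllable when the ratios (7) change with the regime. For the symmetric scallop, formula (9) replaces the unspecified large time of [1] by the exact threshold. These results concern the idealized model with non-interacting valves and instantaneous changes of regime; we make no claim about the full Navier–Stokes equations.
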